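\documentclass[pdflatex]{sn-jnl}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Le}{L_{\mathrm{early}}}
\newcommand{\Ll}{L_{\mathrm{late}}}

\begin{document}

\title{How much lockdown a region needs for elimination or mitigation, and when isolation should wait}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{When case isolation and traveller quarantine cannot hold an epidemic down until a vaccine arrives, a region must add broad restrictions, which we call lockdown. We determine how much is needed in a deterministic SIR model with constant infection risk among travellers and limited resources for both targeted measures. For a horizon $T$ and an infection target between $T^3$ and a fixed fraction of the population below the herd immunity threshold, we give the least total lockdown up to an error $O(\log T)$ that is uniform in the population size. We assume that full lockdown reverses epidemic growth and that the isolation stock is $O(T)$. If lockdown also reduces transmission from travellers, we assume that the border policy has bounded total variation. One of two explicit schedules is always optimal to this accuracy. The result gives a feasibility frontier for elimination or suppression, whose leading term depends on the isolation stock and the volume of travel only through their ratio and the number of quarantine days available. It also shows that immediate isolation, which is optimal when no lockdown is available, can cease to be so. Suppose that the horizon is long compared with the logarithm of the population size and that targeted measures alone are insufficient. If a fixed fraction of the population will be infected, it is then strictly better to save an isolation stock of order $T$ until after the wave. Spending it first can multiply the number of infections by an arbitrarily large factor.}

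\maketitle

\section{Introduction}

Whether a region can keep a pandemic pathogen out depends on how fast the pathogen spreads there, how many infected travellers arrive, and how many cases can be found and isolated \citep{martignoni}. \citet{adu} studied these factors in an SIR model with importation, a finite stock of isolations and a finite stock of traveller quarantines. They proved that each targeted measure should be used at full strength from the first day until its stock runs out. Their simulations suggest that quarantine is valuable mainly because it conserves the isolation stock.

Their model has no school closures, gathering limits or stay-at-home orders. As they point out, it therefore cannot decide whether elimination is feasible when targeted measures alone fall short. The missing control also behaves differently from the other two. An isolation stock is consumed in proportion to prevalence \citep{hansen}, whereas a lockdown costs the same at any prevalence, and a limited lockdown used by itself is best delayed \citep{britton}. Economic studies that include all three measures have compared strategies within prescribed families \citep{janssen,plank}. That leaves two questions. How much lockdown does the best possible combination require? And should the targeted measures still come first?

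We answer both questions, up to a logarithmic error, in the nonlinear model of \citet{adu} with lockdown added. Theorem~\ref{thm:main} gives the least lockdown needed to meet an infection target between $T^3$ and a fraction of the population below the herd immunity threshold. Theorem~\ref{thm:feas} extracts the feasibility frontier for elimination or suppression. Theorem~\ref{thm:time} shows that over long horizons a region that cannot avoid a wave should isolate cases after the wave. The assumptions are collected in Section~\ref{sec:assume}. The lower bounds cover every admissible control, with any number of lockdowns and epidemic waves.

\section{Model}

\subsection{Epidemic and resource dynamics}

On $[0,T]$, let $S$ count susceptible community members, $I_1$ infectious community members and $I_2$ infectious travellers who are not in quarantine. They satisfy
\begin{align}
\dot S&=-\beta S\,[(1-u_3)I_1+(1-\eta u_3)I_2],\label{eq:S}\\
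\dot I_1&=\beta S\,[(1-u_3)I_1+(1-\eta u_3)I_2]-(\mu+u_1)I_1,\\
\dot I_2&=p\theta(1-u_2)-\gamma I_2.\label{eq:I2}
\end{align}
Travellers arrive at rate $\theta>0$, a fraction $p>0$ of them are infected, and $\mu,\gamma>0$ are recovery rates. The controls are the isolation rate $u_1$, the quarantine probability $u_2$ and the lockdown level $u_3$. The parameter $\eta\in[0,1]$ measures how much lockdown affects transmission from travellers. For $\eta=1$ lockdown simply reduces $\beta$. For $u_3\equiv0$ we recover the model of \citet{adu}.

We take $S(0)=N$, $I_1(0)>0$ and $I_2(0)=p\theta/\gamma$. The cumulative number of community infections is $Z(t)=N-S(t)$.

\subsection{Constraints on the controls}

The controls are piecewise continuous, with $0\le u_i\le u_{i\max}$, where $u_{1\max}>0$ and $u_{2\max},u_{3\max}\in(0,1)$. The resource constraints are
\begin{equation}\label{eq:budget}
\int_0^T u_1I_1\,dt\le K,\qquad \int_0^T\frac{u_2}{u_{2\max}}\,dt\le W .
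\end{equation}
Thus $K$ is the isolation stock and $W$ is the number of days of full quarantine available. If $\eta>0$ we also require the total variation of $u_2$ to be at most a fixed number $m\ge2$, which limits how often the border can be opened and closed. No such restriction is made when $\eta=0$. Controls with these properties are \emph{admissible}.

\subsection{Cost function}

For an infection target $J$, define
\[
L^*(J)=\inf\Bigl\{\int_0^Tu_3\,dt:\ \text{the control is admissible and } Z(T)\le J\Bigr\}.
\]
This function describes the trade-off between infections and lockdown. A region with lockdown budget $L$ can meet the target $J$ if $L>L^*(J)$ and cannot if $L<L^*(J)$.

\subsection{Regional characteristics and standing assumptions}\label{sec:assume}

Write $I=I_1$, $u=u_{1\max}$, $b=\beta N$, $R_0=b/\mu$ and $R_0^C=b/(\mu+u)$. The quantity $x=bI_2$ is the rate at which travellers would seed infections in a fully susceptible community without lockdown. It satisfies
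\[
\dot x=\gamma[\lambda_0(1-u_2)-x],\qquad \lambda_1\le x\le\lambda_0,\qquad\text{where}\quad
\lambda_0=\frac{bp\theta}{\gamma},\quad \lambda_1=(1-u_{2\max})\lambda_0 .
\]
We assume that $R_0>1$ and that full lockdown reverses growth, $R_0(1-u_{3\max})<1$. We fix $k>0$ and $z_0\in(0,1-1/R_0)$ and consider
\begin{equation}\label{eq:range}
0\le K\le kT,\qquad W\ge0,\qquad T^3\le J\le z_0N,\qquad T\ge T_0 .
\end{equation}
The threshold $T_0$ and all constants implied by $O(\cdot)$ depend only on $R_0,\mu,\gamma,p,\theta,\eta$, the bounds $u_{i\max}$, and $I(0),k,m,z_0$. They do not depend on $N,T,K,W$ or $J$. In particular, $T$ may be comparable with $\log N$, which is the time scale of an uncontrolled epidemic.

Put $s_0=1-z_0$. For a susceptible fraction $s\in[s_0,1]$, define
\[
r_s=bs-\mu,\qquad d_s=\mu-bs(1-u_{3\max}),\qquad \ell_s=\frac{r_s}{bs}=1-\frac1{R_0s}.
\]
These are the uncontrolled growth rate, the decay rate under full lockdown, and the lockdown level that just stops growth. All three are bounded away from zero, and $\ell_s<u_{3\max}$. We abbreviate $r=r_1$ and $\ell=\ell_1$.

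\subsection{Definition of holding plans}

Suppose that the susceptible fraction is $s$, that the seeding rate is $x=\lambda$, and that isolation is fully on. The lockdown level needed to stop prevalence from rising above $\lambda y$ is
\begin{equation}\label{eq:v}
v_s(y)=\frac{[(r_s-u)y+s]^+}{s(by+\eta)}
=\Bigl[\ell_s-\frac{u}{bs}+\frac{1-\eta+\eta(\mu+u)/(bs)}{by+\eta}\Bigr]^+,\qquad y>0 .
\end{equation}
This function is convex and nonincreasing in $y$. Holding prevalence at $\lambda y$ uses $u\lambda y$ isolations per day, so a lower prevalence saves isolations but needs more lockdown.

A \emph{holding plan} of length $t$ divides its time among the three regimes of Table~\ref{tab:plan}. The least lockdown used by a plan within the resource limits is
\begin{multline}\label{eq:Phi}
\Phi_s(t,K,W)=\inf\bigl\{t_0v_s(y_0)+t_1v_s(y_1)+\ell_s(t-t_0-t_1):\\
t_i\ge0,\ y_i>0,\ t_1\le W,\ t_0+t_1\le t,\ u(t_0\lambda_0y_0+t_1\lambda_1y_1)\le K\bigr\}.
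\end{multline}
We omit the arguments $K,W$ when they are the full budgets.

\begin{table}[h]
\centering
\caption{The regimes of a holding plan}\label{tab:plan}
\begin{tabular}{lccc}
\toprule
Regime & Duration & Lockdown level & Isolations per day\\
\midrule
Isolation with quarantine & $t_1$ & $v_s(y_1)$ & $u\lambda_1y_1$\\
Isolation without quarantine & $t_0$ & $v_s(y_0)$ & $u\lambda_0y_0$\\
Lockdown alone & $t-t_0-t_1$ & $\ell_s$ & $0$\\
\botrule
\end{tabular}
\end{table}

\section{Results}

\subsection{The least lockdown needed to meet an infection target}

Given $J$, put
\[
s=1-\frac JN,\qquad h=\log J,\qquad T'=\Bigl(T-\frac hr\Bigr)^+,\qquad T_c=\frac h{d_s}+\frac h{r_s},
\]
and define
\begin{align}
\Le&=\min_{0\le\tau\le T'}\bigl\{\Phi_1(\tau)+\ell_s(T'-\tau)\bigr\},\\
\Ll&=\ell_sT_c+\Phi_s\bigl((T'-T_c)^+\bigr).
\end{align}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assume},
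\[
L^*(J)=\min\{\Le,\Ll\}+O(\log T).
\]
\end{theorem}

The two terms correspond to two schedules. The \emph{early} schedule follows a holding plan for $\tau$ days, lets a wave infect almost $J$ people, and then relies on lockdown alone. The \emph{late} schedule lets the wave run first and then locks down until prevalence is low. Only then does it follow a holding plan, and it lifts all measures shortly before $T$. Here $h/r$ is the duration of the wave, and $T_c$ is the time needed to drive prevalence down and let it climb back.

We prove five lemmas before the theorem. They use the following consequences of \eqref{eq:S}--\eqref{eq:I2}. We always have $\dot Z\le bI+\lambda_0$. If $S/N\le\sigma$ with $\sigma\in[s_0,1]$, then
\begin{equation}\label{eq:up}
\dot I\le r_\sigma I+\lambda_0,\qquad
\dot I\le\lambda_0\ \text{ if }u_3=\ell_\sigma,\qquad
\dot I\le-d_\sigma I+\lambda_0\ \text{ if }u_3=u_{3\max}.
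\end{equation}
While $Z\le J$ we have $\dot I\ge s_0(1-u_{3\max})\lambda_1-(\mu+u)I$ and $I\le I(0)+Z$. Hence $I_{\min}\le I\le 2J$ for a constant $I_{\min}>0$. Finally, if $S/N\ge\sigma$ on $[t_a,t_b]$, then
\begin{equation}\label{eq:log}
b\sigma\int_{t_a}^{t_b}u_3\,dt\ \ge\ r_\sigma(t_b-t_a)-\log\frac{I(t_b)}{I(t_a)}-\int_{t_a}^{t_b}u_1\,dt .
\end{equation}
If $I\ge T$ on the interval, the last integral is at most $K/T\le k$. A stock of order $T$ therefore has almost no effect on growth at high prevalence.

For a price $\pi\ge0$ per isolation, define
\[
C_{s,\pi}(\lambda)=\min\Bigl\{\ell_s,\ \inf_{y>0}\,[v_s(y)+\pi u\lambda y]\Bigr\}.
\]
This takes values in $[0,1]$. As an infimum of nondecreasing affine functions, it is concave and nondecreasing in $\lambda$.

\begin{lemma}\label{lem:Phi}
Let $s_0\le s\le\sigma\le1$.
\begin{enumerate}
\item[(a)] $\Phi_s$ is positively homogeneous and subadditive in $(t,K,W)$, and nonincreasing in $K$ and $W$.
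\item[(b)] $0\le\Phi_s(t+\tau)-\Phi_s(t)\le\ell_s\tau$ for $\tau\ge0$, and $0\le\Phi_\sigma(t)-\Phi_s(t)=O(t(\sigma-s))$.
\item[(c)] $\Phi_s(t,0,W)=\ell_st$, and $\Phi_s$ is Lipschitz in $K$ with constant $R_0/\lambda_1$.
\item[(d)] With $w=\min\{W,t\}$,
\begin{equation}\label{eq:dual}
\Phi_s(t,K,W)=\max_{\pi\ge0}\bigl\{wC_{s,\pi}(\lambda_1)+(t-w)C_{s,\pi}(\lambda_0)-\pi K\bigr\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Homogeneity and monotonicity follow from \eqref{eq:Phi}. To merge two plans, add their durations and take duration-weighted averages of their $y_i$. Resource use is additive, and the lockdown does not exceed the sum because $v_s$ is convex.

(b) A plan can be shortened by scaling all its durations, or lengthened by adding days of lockdown alone. Also, $\ell_s$ and $v_s(y)$ are nondecreasing and Lipschitz in $s$, uniformly in $y$.

(c) Call a plan \emph{reduced} if $v_s(y_i)<\ell_s$ whenever $t_i>0$. Any other regime can be replaced by lockdown alone, so reduced plans suffice in \eqref{eq:Phi}. The inequality $v_s(y)<\ell_s$ is equivalent to $uy>s-\eta r_s/b$, which implies $uy>1/R_0$. Each day of isolation in a reduced plan thus uses at least $\lambda_1/R_0$ isolations and saves at most one day of lockdown. Shortening these regimes proves the Lipschitz bound. When $K=0$ they are absent.

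(d) For each $\pi$, the infimum of $\Phi_s(t,K',W)+\pi K'$ over $K'\ge0$ equals $wC_{s,\pi}(\lambda_1)+(t-w)C_{s,\pi}(\lambda_0)$, because $C_{s,\pi}(\lambda_1)\le C_{s,\pi}(\lambda_0)\le\ell_s$. By (a) and (c), $\Phi_s$ is convex, nonincreasing and Lipschitz in $K'$. It therefore has a subgradient $-\pi\le0$ at $K$, and for this $\pi$ the infimum is attained at $K'=K$.
\end{proof}

The next lemma is the main step. It shows that no time-varying control can do appreciably better than a holding plan.

\begin{lemma}\label{lem:low}
Consider an admissible control with $Z(T)\le J$. Suppose that $S/N\ge\sigma\ge s_0$ on $[t_a,t_b]$ and that the control uses $K'$ isolations and $W'$ quarantine days there. If $I(t_b)\le T$, then
\[
\int_{t_a}^{t_b}u_3\,dt\ge\Phi_\sigma(t_b-t_a,K',W')-O(\log T).
\]
\end{lemma}

\begin{proof}
Fix $\pi\ge0$ and write $C=C_{\sigma,\pi}$. If $u>r_\sigma$, put
\[
y^*=\frac{\sigma}{u-r_\sigma},\qquad \psi_0=\frac{b\sigma\pi u}{u-r_\sigma},
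\]
so that $v_\sigma(y^*)=0$. Otherwise put $\psi_0=\infty$. Let $D=I+\eta x/b$ and $\psi(I,x)=\min\{\psi_0,1/D\}$. Since $S/N\ge\sigma$ and $\psi D\le1$,
\begin{align*}
b\sigma(u_3+\pi u_1I)+\psi\dot I
&\ge b\sigma u_3(1-\psi D)+\psi(r_\sigma I+\sigma x)-u_1I(\psi-b\sigma\pi)\\
&\ge H:=\psi(r_\sigma I+\sigma x)-uI(\psi-b\sigma\pi)^+ .
\end{align*}
We claim that $H\ge b\sigma C(x)$. There are three cases.
\begin{itemize}
\item Case 1: $\psi=\psi_0$. Then $u(\psi_0-b\sigma\pi)=r_\sigma\psi_0\ge0$, so $H=\psi_0\sigma x=b\sigma\pi uxy^*\ge b\sigma C(x)$.
\item Case 2: $\psi=1/D\le b\sigma\pi$. Then $H=(r_\sigma I+\sigma x)/D\ge r_\sigma=b\sigma\ell_\sigma$, because $\sigma\ge\eta r_\sigma/b$.
\item Case 3: $b\sigma\pi<\psi=1/D\le\psi_0$. Then
\[
H=\frac{(r_\sigma-u)I+\sigma x}{D}+b\sigma\pi uI .
\]
If the numerator is nonnegative, then $H=b\sigma[v_\sigma(y)+\pi uxy]$ with $y=I/x$. If it is negative, then $u>r_\sigma$ and $I>xy^*$, and
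\[
H=b\sigma\pi uxy^*+(u-r_\sigma)(I-xy^*)(\psi_0-1/D)\ge b\sigma\pi uxy^* .
\]
\end{itemize}
This proves the claim.

Next let $f(I,x)=\int_{I_{\min}}^I\psi(\xi,x)\,d\xi$. We have $0\le f\le\log(I/I_{\min})$, and $f$ is Lipschitz in $x$ with constant $\eta/(bI_{\min})$. The function $x$ is an exponential moving average of $\lambda_0(1-u_2)$ started from $\lambda_0$. If $\eta>0$, its total variation is therefore at most $\lambda_0(m+1)$. It follows that $\int_{t_a}^{t_b}\psi\dot I\,dt\le O(\log T)$, uniformly in $\pi$.

Finally put $\omega=(\lambda_0-x)/(\lambda_0-\lambda_1)\in[0,1]$. Then $\dot\omega=\gamma(u_2/u_{2\max}-\omega)$, so $\int_{t_a}^{t_b}\omega\,dt\le W'+1/\gamma$. By concavity, $C(x)\ge C(\lambda_0)-\omega[C(\lambda_0)-C(\lambda_1)]$. Integrating the inequality $b\sigma(u_3+\pi u_1I)+\psi\dot I\ge b\sigma C(x)$ now gives
\[
\int_{t_a}^{t_b}u_3\,dt\ge W'C(\lambda_1)+(t_b-t_a-W')C(\lambda_0)-\pi K'-O(\log T).
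\]
Since $W'\le t_b-t_a$, maximizing over $\pi$ and using \eqref{eq:dual} completes the proof.
\end{proof}

\begin{lemma}\label{lem:climb}
In Lemma~\ref{lem:low}, assume $I(t_a)\le T$ in place of $I(t_b)\le T$. Then
\[
\int_{t_a}^{t_b}u_3\,dt\ge\Phi_\sigma\bigl((t_b-t_a-h/r_\sigma)^+,K',W'\bigr)-O(\log T).
\]
\end{lemma}

\begin{proof}
Let $t_*$ be the last time in the interval at which $I\le T$, and apply Lemma~\ref{lem:low} to $[t_a,t_*]$. If $t_*<t_b$, then $I\ge T$ on $[t_*,t_b]$ and $I(t_b)/I(t_*)\le2J/T\le J$. By \eqref{eq:log}, the lockdown used on $[t_*,t_b]$ is at least $\ell_\sigma(t_b-t_*-h/r_\sigma)^+-O(1)$. Add the two bounds and use Lemma~\ref{lem:Phi}(a,b).
\end{proof}

The last two lemmas supply the parts from which the schedules are built.

\begin{lemma}\label{lem:hold}
Suppose that $S/N\le\sigma$ and $I\le T$ at some time, where $\sigma\in[s_0,1]$, and let $t\le T$. The next $t$ days can be controlled so that $I=O(T)$ throughout, using at most $K$ isolations, one quarantine period of length at most $W$, and lockdown $\Phi_\sigma(t)+O(\log T)$.
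\end{lemma}

\begin{proof}
Take a reduced plan whose lockdown is at most $\Phi_\sigma(t)+1$, and put $\rho=(2/d_1)\log T$. For $i=1$ and then $i=0$, proceed as follows if $t_i>\rho$. Apply full lockdown alone for $\rho$ days. By \eqref{eq:up} this reduces $I$ from $O(T)$ to $O(1)$. Then use $u_1=u$, $u_2=i\,u_{2\max}$ and $u_3=v_i:=v_\sigma(y_i)$ for $t_i-\rho$ days.

Put $\delta_i=\mu+u-b\sigma(1-v_i)$. By \eqref{eq:v},
\[
\delta_iy_i\ge\sigma(1-\eta v_i)\ge\sigma(1-\ell_\sigma)=1/R_0 .
\]
During the $t_i-\rho$ days, $E=I-\lambda_iy_i$ therefore satisfies $\dot E\le-\delta_iE+(x-\lambda_i)^+$. The last term has integral at most $\lambda_0/\gamma$. Hence $E\le O(1)$ and $\int E\,dt\le O(1)/\delta_i=O(y_i)$. The number of isolations used is at most
\[
uy_i[\lambda_i(t_i-\rho)+O(1)]\le u\lambda_iy_it_i
\]
for large $T$. Moreover $\lambda_iy_i\le K/(ut_i)=O(T)$, so $I=O(T)$.

Spend all remaining days with $u_1=u_2=0$ and $u_3=\ell_\sigma$, which keeps $I=O(T)$ by \eqref{eq:up}. The total lockdown exceeds that of the plan by $O(\rho)$.
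\end{proof}

\begin{lemma}\label{lem:wave}
Suppose that $I=O(T)$ and $Z=O(T^2)$ at some time, and let $J/2\le J'\le J$. There is a continuation with $u_1=u_2=0$ that lasts $h/r+O(\log T)$ days, uses lockdown $O(\log T)$, and ends with $Z=J'$ and $I=O(J/T^3)$. It is allowed to run past time $T$.
\end{lemma}

\begin{proof}
Use no control for $\tau$ days, followed by full lockdown for $(3/d_1)\log T$ days. The final value of $Z$ is continuous in $\tau$, and for $\tau=0$ it is $O(T^2)<J/2$. Without control, $I$ grows at rate at least $r_{s_0}$ while $Z\le J$, so $Z$ reaches $J$ in finite time. Some $\tau$ therefore gives the final value $J'$. By \eqref{eq:up}, the final prevalence is at most $2J/T^3+\lambda_0/d_1=O(J/T^3)$.

It remains to estimate $\tau$. During the uncontrolled period $\dot I\ge\ell_{s_0}\dot Z$, so $Z=O(T^2+I)$. Also $\dot I/I\ge r-bZ/N\ge r_{s_0}$. Consequently
\[
\tau\le\int_{I_{\min}}^{2J}\Bigl[\frac1r+O\Bigl(\frac{T^2+I}{N}\Bigr)\Bigr]\frac{dI}{I}=\frac hr+O(1),
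\]
where we used $T^2h/N\le J^{-1/3}\log J$. In the other direction, \eqref{eq:up} and $\dot Z\le bI+\lambda_0$ give $J'=O(T^2+Te^{r\tau})$. Hence $\tau\ge h/r-O(\log T)$.
\end{proof}

\subsubsection{Proof of Theorem 1}

The theorem is the combination of Propositions~\ref{prop:lower} and~\ref{prop:upper}. We say that a control uses \emph{immediate isolation} if $u_1=u$ on an initial interval and $u_1=0$ afterwards. This is the form that \citet{adu} proved optimal in the absence of lockdown.

\begin{proposition}[The lower bound]\label{prop:lower}
Every admissible control with $Z(T)\le J$ uses lockdown at least $\min\{\Le,\Ll\}-O(\log T)$. If it uses immediate isolation, its lockdown is at least $\Le-O(\log T)$.
\end{proposition}

\begin{proof}
If $T'=0$ then $\Le=0$, so assume $h<rT$. Put
\[
B=\Bigl(2+\frac{2k(\mu+u)}{u}\Bigr)\frac J{T^2}>T .
\]
Let $T_1$ be the first time at which $I=B$, or $T_1=T$ if there is no such time. On $[0,T_1]$ we have $Z\le(bB+\lambda_0)T=O(N/T)$. Lemma~\ref{lem:climb} thus applies with $\sigma=1-O(1/T)$. Together with Lemma~\ref{lem:Phi}(b) and $h<rT$, it gives
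\begin{equation}\label{eq:first}
\int_0^{T_1}u_3\,dt\ge\Phi_1(\tau,K_1,W_1)-O(\log T),\qquad \tau=(T_1-h/r)^+\le T',
\end{equation}
where $K_1,W_1$ are the resources used before $T_1$. If $T_1=T$, then $\tau=T'$ and the lockdown is at least $\Le-O(\log T)$. Otherwise $I(T_1)=B$, and we distinguish two cases. In both we use $S/N\ge s$.

\emph{Case 1: $\int_{T_1}^Tu_1\,dt\le k+1$.} Since $I(T)/B\le T^2$, inequality \eqref{eq:log} gives
\[
\int_{T_1}^Tu_3\,dt\ge\ell_s(T-T_1)-O(\log T)\ge\ell_s(T'-\tau)-O(\log T).
\]
Adding \eqref{eq:first} gives the bound $\Le-O(\log T)$.

Immediate isolation always falls under this case. Indeed, $I(t)\ge Be^{-(\mu+u)(t-T_1)}$ for $t\ge T_1$. Isolating at rate $u$ for $(\log2)/(\mu+u)$ days after $T_1$ would use at least $uB/(2(\mu+u))>kT$ isolations, which is impossible. So $\int_{T_1}^Tu_1\,dt\le\log 2$.

\emph{Case 2: $\int_{T_1}^Tu_1\,dt>k+1$.} Prevalence must then fall below $T$ after time $T_1$. Let $T_2>T_1$ be the first time at which $I=T$ again, and put $\Delta=T_2-T_1$. By \eqref{eq:log},
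\[
bs\int_{T_1}^{T_2}u_3\,dt\ge r_s\Delta+h-O(\log T).
\]
The left side is at most $bs\,u_{3\max}\Delta=(r_s+d_s)\Delta$, so $\Delta\ge h/d_s-O(\log T)$. Writing $\Delta'=(\Delta-h/d_s)^+$, we obtain
\begin{equation}\label{eq:second}
\int_{T_1}^{T_2}u_3\,dt\ge\ell_s(T_c+\Delta')-O(\log T).
\end{equation}
Let $K_2,W_2$ be the resources used after $T_2$. Lemma~\ref{lem:climb} gives
\begin{equation}\label{eq:third}
\int_{T_2}^Tu_3\,dt\ge\Phi_s(\tau',K_2,W_2)-O(\log T),\qquad \tau'=(T-T_2-h/r_s)^+ .
\end{equation}
Add \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third}. By Lemma~\ref{lem:Phi}(a,b), the total lockdown is at least $\ell_sT_c+\Phi_s(\tau+\Delta'+\tau')-O(\log T)$. Since $\tau+\Delta'+\tau'\ge(T'-T_c)^+$, this is at least $\Ll-O(\log T)$.
\end{proof}

\begin{proposition}[The two schedules]\label{prop:upper}
There is an admissible control with $Z(T)\le J$ and lockdown at most $\Le+O(\log T)$. If $T'>T_c$, there is also one with lockdown at most $\Ll+O(\log T)$. If $T'\le T_c$, then $\Le\le\Ll$.
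\end{proposition}

\begin{proof}
Put $J'=J(1-(\log T)/T)$ and $s'=1-J'/N$, so that $0\le s'-s\le(\log T)/T$. A schedule that runs past $T$ is cut off there.

\emph{The early schedule.} Let $\tau$ attain the minimum in $\Le$. Apply Lemma~\ref{lem:hold} for $\tau$ days with $\sigma=1$, which leaves $I=O(T)$ and $Z=O(T^2)$. Then apply Lemma~\ref{lem:wave}. Use $u_3=\ell_{s'}$ alone for the remaining time, which is at most $T'-\tau+O(\log T)$. The total lockdown is at most $\Le+O(\log T)$.

\emph{The late schedule.} Let $T'>T_c$, so that $h=O(T)$. Use the following stages.
\begin{enumerate}
\item Apply Lemma~\ref{lem:wave} from time $0$.
\item Apply full lockdown alone for $h/d_{s'}$ days. By \eqref{eq:up} this leaves $I=O(1)$.
\item Apply Lemma~\ref{lem:hold} for $T'-T_c$ days with $\sigma=s'$.
\item Use no control for $(h-3\log T)/r_{s'}$ days. By \eqref{eq:up} this leaves $I=O(J/T^2)$.
\item Apply full lockdown for any remaining time.
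\end{enumerate}
The first four stages last $T+O(\log T)$ days, so the fifth lasts $O(\log T)$ days. The identity $r_s+d_s=bs\,u_{3\max}$ gives $u_{3\max}h/d_s=\ell_sT_c$. By Lemma~\ref{lem:Phi}(b), the total lockdown is $\Ll+O(\log T)$.

In both schedules, $Z=J'$ at the end of the wave and $I=O(J/T^2)$ afterwards, because $T\le J/T^2$. Later infections therefore number $O(J/T)\le J-J'$, and $Z(T)\le J$. Both schedules satisfy \eqref{eq:budget} and have at most one quarantine period, so they are admissible.

Finally, if $T'\le T_c$, then taking $\tau=0$ gives $\Le\le\ell_sT'\le\Ll$.
\end{proof}

\subsection{The feasibility frontier for elimination or suppression}

A deterministic model with importation cannot separate elimination from suppression \citep{adu}. We therefore represent both by targets $J$ that are a vanishing fraction of $N$.

\begin{theorem}\label{thm:feas}
Under the assumptions of Section~\ref{sec:assume},
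\begin{equation}\label{eq:frontier}
L^*(J)=\Phi_1\bigl((T-r^{-1}\log J)^+,K,W\bigr)+O(\log T+TJ/N).
\end{equation}
In particular, $L^*(T^3)=\Phi_1(T,K,W)+O(\log T)$ when $N\ge T^4$. The function $\Phi_1$ has the following properties.
\begin{enumerate}
\item[(a)] It depends on $K$ and $p\theta$ only through $K/\lambda_0$, and for every $W$,
\[
\ell t-R_0K/\lambda_1\le\Phi_1(t,K,W)\le\ell t .
\]
\item[(b)] If $R_0^C\ge1$, $\eta=0$ and $K>0$, then
\begin{equation}\label{eq:sqrt}
\Phi_1(t,K,W)=\ell t-\frac ub\max_{0\le\tau\le t}\Bigl[\tau-\frac{\Lambda(\tau)^2}{K}\Bigr],
\end{equation}
where $\Lambda(\tau)=\sqrt{\lambda_1}\min\{\tau,W\}+\sqrt{\lambda_0}\,(\tau-W)^+$.
\item[(c)] If $u>r$ and $r/(u-r)+\eta\ell\le1$, then $\Phi_1(t,K,W)=\ell(t-\tau_K)^+$, where $\tau_K$ solves
\[
\frac{u}{u-r}\bigl[\lambda_1\min\{\tau_K,W\}+\lambda_0(\tau_K-W)^+\bigr]=K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
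Lemma~\ref{lem:Phi}(b) gives
\begin{equation}\label{eq:sandwich}
\Phi_s(T')\le\min\{\Le,\Ll\}\le\Phi_1(T'),
\end{equation}
and the outer terms differ by $O(TJ/N)$. With Theorem~\ref{thm:main} this proves \eqref{eq:frontier}. Part (a) follows from \eqref{eq:Phi} and Lemma~\ref{lem:Phi}(c).

For (b), we have $u\le r$, so $v_1(y)=\ell-u/b+1/(by)$. A plan with $t_0+t_1=\tau$ uses lockdown $\ell t-u\tau/b+b^{-1}\sum_it_i/y_i$. By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{t_i}{y_i}\ge\frac uK\Bigl(\sum_it_i\sqrt{\lambda_i}\Bigr)^2\ge\frac uK\Lambda(\tau)^2 .
\]
For $\tau>0$, equality holds when $t_1=\min\{\tau,W\}$ and $uy_i=K/(\sqrt{\lambda_i}\,\Lambda(\tau))$.

For (c), put $y^*=1/(u-r)$. The left derivative of $v_1$ at $y^*$ is $-1/(y^*(by^*+\eta))$, and the hypothesis says that this is at most $-\ell/y^*$. By convexity, $v_1(y)\ge\ell(1-y/y^*)^+$. Replacing $(t_i,y_i)$ by $(t_i\min\{1,y_i/y^*\},y^*)$ therefore increases neither the lockdown nor the resources used. Such a plan uses lockdown $\ell(t-t_0-t_1)$, and the largest feasible value of $t_0+t_1$ is $\min\{t,\tau_K\}$.
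\end{proof}

In case (c), isolation is strong enough to be used alone until the stock is gone, after which lockdown takes over. For $\eta=1$ the condition is $R_0R_0^C\le1$, and for $\eta=0$ it is $u\ge2r$.

In case (b), isolation cannot stop growth by itself. The best plan then holds prevalence in proportion to the square root of the seeding rate. If the maximum in \eqref{eq:sqrt} is attained at an interior point $\tau\ne W$, the first-order condition gives $uy_i=2$ in the last isolation regime. The region then isolates two cases for each infection seeded by a traveller.

For parameters outside these two cases, \eqref{eq:dual} gives $\Phi_1$ as a concave maximization over a single price.

\subsection{When isolation should wait}

\begin{theorem}\label{thm:time}
Keep the assumptions of Section~\ref{sec:assume}. Let $N,T\to\infty$ with $\log N=o(T)$ and $T^4\le N$. Let $K=\kappa T$, $W=wT$ and $J=zN$, where $\kappa>0$, $w\ge0$ and $z\in(0,1-1/R_0)$ are fixed, and put $s=1-z$.
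\begin{enumerate}
\item[(a)] We have $L^*(J)/T\to\Phi_s(1,\kappa,w)$, and the late schedule attains this limit.
\item[(b)] Suppose that $\Phi_1(1,\kappa,w)>0$, so that elimination or suppression would need lockdown of order $T$. Then there is a $c>0$ such that, eventually, every admissible control that uses immediate isolation and meets the target uses lockdown at least $L^*(J)+cT$.
\item[(c)] Suppose that $R_0^C>1$, $z>1-1/R_0^C$ and $\kappa\ge u\lambda_0s/(u-r_s)$. Then the late schedule infects at most $zN$ people using lockdown $O(\log N)$. Admissible controls with immediate isolation and lockdown $o(T)$ infect at least $(1-1/R_0-o(1))N$ people.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $T'/T\to1$ and $T_c/T\to0$. Part (a) follows from Theorem~\ref{thm:main}, homogeneity and \eqref{eq:sandwich}.

For (b), Proposition~\ref{prop:lower} shows that the lockdown needed with immediate isolation is at least $(e-o(1))T$, where
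\[
e=\min_{0\le\tau\le1}\{\Phi_1(\tau,\kappa,w)+\ell_s(1-\tau)\}.
\]
Let $\tau$ be a minimizer. We must show that $e>\Phi_s(1,\kappa,w)$.

Suppose first that $\Phi_1(\tau,\kappa,w)>0$. A reduced plan for $\Phi_1$ has $uy_i>1/R_0$ and $v_1(y_i)<1$ in each regime that it uses. By \eqref{eq:v}, there is a $c'\in(0,1)$ such that, for these $y_i$,
\[
v_s(y_i)\le(v_1(y_i)-c')^+\le(1-c')v_1(y_i),\qquad \ell_s\le(1-c')\ell .
\]
Thus $\Phi_s(\tau,\kappa,w)<\Phi_1(\tau,\kappa,w)$, and Lemma~\ref{lem:Phi}(b) gives the strict inequality.

Suppose instead that $\Phi_1(\tau,\kappa,w)=0$, so that $\tau<1$. Formula \eqref{eq:v} gives $v_s(sy)\le v_1(y)/s$, and hence $\Phi_s(\tau,s\kappa,w)=0$. By subadditivity,
\[
\Phi_s(1,\kappa,w)\le\Phi_s(1-\tau,z\kappa,0)<\ell_s(1-\tau)=e .
\]
The strict inequality holds because $z\kappa>0$ and $v_s(y)<\ell_s$ for large $y$.

For (c), the condition on $z$ gives $u>r_s$. The plan with $t_0=t$ and $y_0=s/(u-r_s)$ uses no lockdown and at most $\kappa t$ isolations. So $\Ll=\ell_sT_c=O(\log N)$. On the other hand, $v_1(y)\ge\ell-u/b=1-1/R_0^C$ for all $y$. For any fixed target $z'N$ with $0<z'<1-1/R_0$, it follows that
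\[
\Le\ge\min\{1-1/R_0^C,\ \ell_{1-z'}\}\,T' .
\]
By Proposition~\ref{prop:lower}, immediate isolation with lockdown $o(T)$ eventually fails to meet this target.
\end{proof}

In part (c), letting $R_0^C$ approach $1$ and taking $\kappa$ large makes $z$ as small as we wish, while $1-1/R_0$ stays fixed. The ratio between the two attack rates is therefore unbounded.

\subsection{Numerical illustration}

Take $R_0=3$, $\mu=0.1$ per day, $u=0.15$ per day, $u_{2\max}=0.99$, $u_{3\max}>2/3$ and $\eta=0$. Then $R_0^C=1.2$, so targeted measures alone cannot achieve elimination. Table~\ref{tab:num} evaluates the leading term \eqref{eq:sqrt}. Quarantine does nothing for a region with no isolation stock. It adds little when the stock is ample, and it matters most between these extremes.

\begin{table}[h]
\centering
\caption{Least average lockdown level, $\Phi_1(T,K,W)/T$}\label{tab:num}
\begin{tabular}{cccc}
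\toprule
$K/(\lambda_0T)$ & $W=0$ & $W=T/2$ & $W=T$\\
\midrule
$0$ & 0.667 & 0.667 & 0.667\\
$0.1$ & 0.654 & 0.429 & 0.217\\
$1$ & 0.542 & 0.317 & 0.172\\
$10$ & 0.217 & 0.182 & 0.167\\
\botrule
\end{tabular}
\end{table}

For the same parameters, take $K=2\lambda_0T$ and $W=0$. Theorem~\ref{thm:time}(c) applies with $z=1/3$. When lockdown is available for only a vanishing fraction of the horizon, but for at least a sufficiently large multiple of $\log N$ days, the late schedule infects at most one third of the population. Immediate isolation infects at least two thirds in the limit.

\section{Discussion}

We have determined, up to $O(\log T)$, the trade-off between infections and lockdown for a region with limited isolation and quarantine resources, over the range \eqref{eq:range}. Although the admissible controls may contain any number of waves and restrictions, two schedules suffice. The early schedule is optimal to this accuracy when $T'\le T_c$, because there is then too little time to profit from returning to low prevalence. The late schedule wins in the long-horizon setting of Theorem~\ref{thm:time}. The reason is that immunity lowers both the number of infections seeded by travellers and the size of the chains they start. A given stock of isolations therefore replaces more lockdown after a wave than before it.

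This agrees with the theorem of \citet{adu}, which concerns the case $u_3\equiv0$. The late schedule needs a lockdown to stop the wave at the right size and bring prevalence back down, and Theorem~\ref{thm:time}(c) shows that $O(\log N)$ days can be enough. \citet{britton} showed that lockdown itself should be delayed when it is the only control. Here its availability can also delay the targeted measures.

\citet{malmberg} and \citet{adu} argued that travel restrictions have their largest effect by protecting tracing capacity, and \citet{arino} relate travel controls to the risk and size of local outbreaks. Theorem~\ref{thm:feas}(a) makes the first point quantitative in the present model. Whatever the quarantine budget, it can lower the leading term of the frontier by at most $R_0K/\lambda_1$ days. The theorem also suggests how to compare regions. If transmission, recovery, the strengths of the controls and the horizon are the same, the leading term is determined by $K/\lambda_0$ and $W$. A region with ten times as many infected arrivals needs ten times the isolation stock to be a peer.

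Several ingredients of the proofs are familiar. The function $f$ in Lemma~\ref{lem:low} is a storage function in the sense of \citet{willems}, as used to prove the optimality of steady operation by \citet{angeli}. Budgeting restrictions through the logarithm of prevalence is a standard device in the study of intermittent lockdowns; see, for example, \citet{sheffield}. The square-root allocation behind \eqref{eq:sqrt} has the same form as the capacity assignment of \citet{kleinrock}. \citet{plank} compare the costs of prescribed mitigation, suppression and elimination strategies, whereas the lower bound here applies to all admissible controls.

The results have limits. They are asymptotic in $T$, the error constants have not been optimized, and targets below $T^3$ are not covered. For $\eta>0$ we have not treated border policies that switch rapidly in step with lockdowns. The model is deterministic and homogeneous, with permanent immunity and a known vaccine date. When importations are rare, random extinction allows restrictions to be lifted between outbreaks \citep{plank22}, and our lower bound should not be applied to that setting. Finally, the late schedule is optimal only for a region that has accepted a large wave. A region whose lockdown budget lies above the frontier \eqref{eq:frontier} can avoid such a wave until time $T$.

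\end{document}
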